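\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\title{Maximal dwell-times for the mean-square stabilization of generic multi-input sampled-data systems with small multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an additive constant, how slowly an unstable linear system with multiplicative noise of small intensity $\eps$ can be sampled through a zero-order hold and still be stabilized in mean square. For generic systems with any number of inputs and of Wiener processes, the limit is $\log(1/\eps)/h$. The rate $h$ is given in closed form. It differs in general from the topological entropy $H$, and it depends on the number of noise sources and of stable poles. A static gain reaches the limit and no causal controller exceeds it. For real unstable poles, this holds for all large periods, and the same bound applies to the average dwell-time of any deterministic schedule whose dwell-times exceed a fixed constant. For complex poles, it holds on a set of periods of density arbitrarily close to one. We also treat generic systems whose only noises act independently on the actuators, with arbitrary intensities $\eps_a\le1$. With the same restriction on the periods, synchronous sampling is then governed by a greedy packing of the poles into the budgets $\log(1/\eps_a)$. Staggering the updates raises the limit to the entropy bound $\sum_a\log(1/\eps_a)/H$.
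\end{abstract}

\section{Introduction}

A controllable deterministic system can be stabilized with arbitrarily large sampling periods \cite{KHN}. Multiplicative noise changes this, since it can make stabilization impossible \cite{Athans}. Briat \cite{Briat} represents sampled-data systems with state and control noise as stochastic impulsive systems, and gives clock-dependent linear matrix inequalities for their analysis and control under dwell-time constraints. For one fixed period, the Riccati theory of \cite{DeKoning} also applies. Such conditions test given numerical data. They do not tell how the largest admissible dwell-time depends on the system, or whether another sampling schedule would do better. Cheng and Chen \cite{ChengChen} recently obtained a Riccati-type test for a model with control noise and a generalized hold, and asked for the supremum of the admissible periods. Exact thresholds for a scalar system with Brownian feedback are given in \cite{Scalar}.

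For a single input, results on fading channels \cite{Elia} and on quantized sampled-data control \cite{EliaMitter} point to the topological entropy $H$, the sum of the unstable poles. For several inputs, entropy conditions are known to be exact when the designer may distribute a total capacity among the channels \cite{XXQ,ChenQiu}. When the noise levels are imposed, the exact criteria are optimization problems; see e.g. \cite{Qi}. We know of no explicit law for the multi-input sampled-data problem.

The purpose of this paper is to provide such laws. Consider a generic system with $n$ states, $m\le n$ inputs and $d$ Wiener processes of intensity $\eps$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the real parts of its unstable poles, and set
\begin{equation}\label{eq:h}
\begin{gathered}
q=\Big\lceil\frac rm\Big\rceil,\qquad p=1+\Big\lfloor\frac{(qm-n)^+}{d}\Big\rfloor,\\
h=\max\Big\{\sum_{j=0}^{q-2}\lambda_{jm+1},\ \ \lambda_p+\sum_{j=1}^{q-1}\lambda_{jm+1}\Big\}.
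\end{gathered}
\end{equation}
We prove that the threshold period is $\log(1/\eps)/h+O(1)$. When some unstable poles are complex, a set of periods of arbitrarily small density is excluded. When they are real, aperiodic deterministic schedules with dwell-times above a fixed constant obey the same bound on average. The result covers almost every unstable system of the sampled-data class of \cite[Section 5]{Briat} with $m\le n$, both noises being scaled by $\eps$.

The formula can be read as follows. The controller needs $q$ samples to cancel a perturbation. Meanwhile, the perturbation is handed over to slower and slower poles, and is amplified at the rates $\lambda_1,\lambda_{m+1},\lambda_{2m+1},\dots$ If $qm>n$, the spare input values can be used to shield the $p-1$ fastest poles from the noise created by the last and largest input. For $m=1$ we recover $h=H$.

We then consider generic systems with independent actuator noises of given, unequal intensities and no state noise. With the same proviso on complex poles, a greedy packing rule describes, up to constant factors, all the intensities that are tolerable under synchronous periodic sampling. This rule can be much more demanding than the entropy bound. We finally show that the entropy bound is reached, up to an additive constant and without any redistribution of capacity, by a suitable choice of the phases at which the actuators are updated.

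Several tools are borrowed. The use of optimal assignments to find the order of magnitude of determinants is standard in max-plus perturbation theory \cite{ABG}. We also use classical facts on scheduling \cite{Conway,Horn} and on assignments \cite{Shapley}, whose short proofs are included. The entropy bound itself follows a familiar volume argument \cite{NairEvans,Elia}.

\textbf{Outline:} Section \ref{sec:pre} contains the definitions and two lemmas. Section \ref{sec:main} proves the law \eqref{eq:h}. Section \ref{sec:act} treats independent actuator noises. Each of the last two ends with an example.

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm and $s^+=\max(s,0)$. Empty sums are zero. The relation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The positive constants $c,C,T_0$ depend only on the system matrices and on the parameter $\delta$ of the theorems. They never depend on the noise intensities or on the dwell-times. Complex numbers are ordered lexicographically, first by real part and then by imaginary part.

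\section{Preliminaries}\label{sec:pre}

We consider the sampled-data system
\begin{equation}\label{eq:sys}
dx=(Ax+Bu)\,dt+\eps\sum_{l=1}^d(E_lx+F_lu)\,dW_l,\qquad u(t)=u_k\ \text{ for }t\in[t_k,t_{k+1}),
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $m\le n$ and $x(0)=x_0$. The $W_l$ are independent Wiener processes for a filtration $(\mathcal F_t)$. The schedule $0=t_0<t_1<\cdots$ is deterministic and does not depend on $x_0$. Its dwell-times are $T_k=t_{k+1}-t_k$.

\begin{define}
A \emph{controller} assigns to each $x_0$ square-integrable, $\mathcal F_{t_k}$-measurable inputs $u_k$. It \emph{keeps the system bounded} if $\sup_t\E[|x(t)|^2+|u(t)|^2]<\infty$ for every $x_0$. It \emph{stabilizes} the system if this expectation decays exponentially for every $x_0$.
\end{define}

Controllers may thus be nonlinear or randomized, may have infinite memory, and may know the whole schedule. The following assumption is in force throughout.

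\begin{assumption}\label{as:A}
The eigenvalues $\mu_1>\dots>\mu_n$ of $A$ are simple. Their real parts $\lambda_i$ are nonzero, and exactly $r\ge1$ of them are positive.
\end{assumption}

Unless stated otherwise, we use complex coordinates in which $A=\diag(\mu_i)$. Let $H=\lambda_1+\dots+\lambda_r$, and let $b_1,\dots,b_n$ be the rows of $b=A^{-1}B$. With $w_k=x(t_k)+bu_k$, we have $\E[x(t_k+s)|\mathcal F_{t_k}]=e^{As}w_k-bu_k$ for $s\le T_k$. Therefore
\begin{equation}\label{eq:w}
w_{k+1}=e^{AT_k}w_k+\xi_k+b(u_{k+1}-u_k),\qquad \xi_k:=x(t_{k+1})-\E[x(t_{k+1})|\mathcal F_{t_k}].
\end{equation}
The operators $\mathcal P_k=\E[\,\cdot\,|\mathcal F_{t_{k+1}}]-\E[\,\cdot\,|\mathcal F_{t_k}]$ are mutually orthogonal projections in $L^2$. They satisfy $\mathcal P_k\xi_k=\xi_k$, and $\mathcal P_k\xi_j=0$ for $j\ne k$.

\begin{lemma}\label{lem:static}
Let $T_k\equiv T$. Assume that for each $x_0$ some adapted inputs, possibly complex, give $\sum_k\E[|x(t_k)|^2+|u_k|^2]<\infty$. Then a real static gain $u_k=K_dx(t_k)$ stabilizes \eqref{eq:sys}.
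\end{lemma}

\begin{proof}
We use the original real coordinates. Taking real parts, we may assume that the inputs are real. With $z_k=(x(t_k),u_k)$, we have $\E[x(t_{k+1})x(t_{k+1})^T]=\mathcal M(\E[z_kz_k^T])$ for a linear order-preserving map $\mathcal M$. Sum $\E[z_kz_k^T]$ over $k$ and over $x_0$ in the standard basis, and call the result $Z$. Its upper-left block is $X=I+\mathcal M(Z)$.

For $K_d=Z_{21}X^{-1}$, a Schur complement gives $Z\succeq[I;K_d]X[I;K_d]^T$. Hence the closed-loop second-moment map sends $X$ to a matrix $\preceq X-I$. This gives exponential decay at the sampling instants, and so also between them.
\end{proof}

The next lemma estimates all the determinants that we need. A trigonometric polynomial is a finite linear combination of functions $g\mapsto e^{\mathrm i\langle\omega,g\rangle}$ with arbitrary real frequency vectors $\omega$.

\begin{lemma}\label{lem:det}
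Let $\nu_i\in\mathbb C$ and $\beta_i\in\mathbb C^{1\times m}$ be indexed by a finite set that is split into blocks $I_1,\dots,I_J$. Assume that $\nu_i>\nu_{i'}$ whenever $i$ is in an earlier block than $i'$. Let $\mathcal A_j\subset\{1,\dots,m\}$ have the same size as $I_j$. For $s_1<\dots<s_J$, define
\[
\Delta=\det\big(\beta_{ia}e^{-\nu_is_j}\big),\qquad \kappa=\sum_js_j\sum_{i\in I_j}\operatorname{Re}\nu_i,
\]
where the columns are indexed by the pairs $(j,a)$ with $a\in\mathcal A_j$. Then $|\Delta|\lesssim e^{-\kappa}$. If the matrices $(\beta_{ia})_{i\in I_j,a\in\mathcal A_j}$ are nonsingular, the following statements also hold:
\begin{enumerate}[(a)]
\item If exponents from different blocks have different real parts, then $|\Delta|\gtrsim e^{-\kappa}$ whenever all the differences $s_{j+1}-s_j$ are at least $T_0$.
\item Let $s_1$ and these differences be fixed linear forms, with nonnegative coefficients, in a positive vector $g$. Then $e^\kappa\Delta=P(g)+o(1)$ as $\min_ag_a\to\infty$, where $P$ is a nonzero trigonometric polynomial.
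\end{enumerate}
\end{lemma}

\begin{proof}
The Laplace expansion has one term for each ordered partition $(I_j')$ with $|I_j'|=|I_j|$. This term is a signed product of minors of $\beta$, multiplied by
\[
\exp\Big(-s_1\sum_i\nu_i-\sum_{j<J}(s_{j+1}-s_j)\,\theta_j\Big),\qquad \theta_j=\sum_{i\in I'_{j+1}\cup\dots\cup I'_J}\nu_i .
\]
The partition $(I_j)$ minimizes every $\theta_j$, and any other partition strictly increases at least one of them. This proves the upper bound. In case (a), the increase occurs in the real part, so the term of $(I_j)$ dominates.

In case (b), $P$ collects the partitions for which all the $\operatorname{Re}\theta_j$ are minimal. Among these, any partition other than $(I_j)$ strictly increases $\sum_j(s_{j+1}-s_j)\operatorname{Im}\theta_j$. The frequency of $(I_j)$ therefore occurs only once, and its coefficient is nonzero.
\end{proof}

We will use two standard facts about a finite family of nonzero trigonometric polynomials. Both follow by considering their product.
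\begin{enumerate}
\item[(F1)] In one variable, for each $\delta>0$, they are all bounded away from zero on a set of lower density at least $1-\delta$. Indeed, a linear flow is equidistributed on its closure, which is a torus, and a nonzero analytic function on a torus vanishes on a null set.
\item[(F2)] There are $\ell,c>0$ such that every cube of side $\ell$ contains a point where they all have modulus at least $c$. This follows from almost periodicity.
\end{enumerate}

\section{Mean-square stabilization with state and control noise}\label{sec:main}

\subsection{Constant and average dwell-time}

Let $D_l=F_l-E_lb$, and let $D_{l,i}$ be its $i$th row. We continue the list $b_1,\dots,b_n$ by
\[
(b_{n+1},b_{n+2},\dots)=(D_{1,1},\dots,D_{d,1},\ D_{1,2},\dots,D_{d,2},\ \dots),
\]
and we set $\mu_i=\lambda_i=0$ for $i>n$. The definition \eqref{eq:h} has three consequences. First, $p\le\min(m,r)$. Second, the rows $D_{l,i}$ with $i<p$ all occur among $b_1,\dots,b_{qm}$. Third, only rows $D_{l,i}$ with $i\le p$ occur among $b_{n+1},\dots,b_{qm+1}$.

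\begin{assumption}\label{as:gen}
\begin{enumerate}[(a)]
\item With $\mu_0=0$, the differences $\mu_i-\mu_j$, $0\le i\ne j\le n$, are pairwise distinct.
\item The first row of $E_1$ has no zero entry.
\item Among any $m+1$ consecutive rows of $b_1,\dots,b_{qm+1}$, any $m$ are linearly independent.
\end{enumerate}
\end{assumption}

Almost every $A$ with an unstable pole satisfies Assumption \ref{as:A} and (a). For such an $A$, conditions (b) and (c) exclude a proper algebraic set of the other matrices.

The same is true within the class of \cite[Section 5]{Briat}, where $d=2$, $F_1=0$, $E_2=0$ and $F_2=\alpha B$ with $\alpha>0$. There, once $b$ has full column rank, the rows of $D_1=-E_1b$ can be prescribed freely through $E_1$. Moreover, $b_{n+2i}=D_{2,i}$ is a nonzero multiple of $b_i$, and these two rows are more than $m$ places apart. So none of the determinants in (c) vanishes identically.

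\begin{theorem}\label{th:main}
Let Assumptions \ref{as:A} and \ref{as:gen} hold, let $h$ be given by \eqref{eq:h}, and let $\delta\in(0,1)$. There are constants $C,T_0$ and a set $\mathcal T\subset[T_0,\infty)$ of lower density at least $1-\delta$ such that the following statements hold for all $\eps>0$ and all constant dwell-times $T\in\mathcal T$:
\begin{enumerate}[(i)]
\item If $hT\le\log(1/\eps)-C$, then a static gain $u_k=K_dx(t_k)$ stabilizes \eqref{eq:sys}.
\item If $hT\ge\log(1/\eps)+C$, then no controller keeps \eqref{eq:sys} bounded.
\end{enumerate}
If the unstable poles are real, then one can take $\mathcal T=[T_0,\infty)$, and moreover:
\begin{enumerate}
\item[(iii)] No controller keeps \eqref{eq:sys} bounded under any schedule such that $T_k\ge T_0$ for all $k$ and $h\limsup_k t_k/k\ge\log(1/\eps)+C$.
\end{enumerate}
\end{theorem}

For real unstable poles, the suprema of the stabilizable constant dwell-times and of the minimum dwell-times of stabilizable schedules are therefore both $\log(1/\eps)/h+O(1)$ as $\eps\to0$.

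\begin{proof}
\textbf{Choice of $\mathcal T$.} Let $J\in\{q-1,q\}$ with $J\ge1$, and let $N=Jm+1$. For times $0=s_1<\dots<s_J$, let $M$ be the $N\times Jm$ matrix whose $i$th row is
\[
\big(e^{-\mu_is_1}b_i,\ \dots,\ e^{-\mu_is_J}b_i\big).
\]
Let $M_i$ be $M$ without row $i$. Split the rows of $M_i$ into consecutive blocks of size $m$. Since $r>(q-1)m$, all rows of index larger than $r$ lie in the last block. Thus Lemma \ref{lem:det} applies and gives $|\det M_i|\lesssim e^{-\kappa_i}$, where
\begin{equation}\label{eq:kappa}
\kappa_{i+1}-\kappa_i=(\lambda_i-\lambda_{i+1})\,s_{\lceil i/m\rceil}.
\end{equation}
By Assumption \ref{as:gen}(c), Lemma \ref{lem:det}(b) and (F1), there is a set $\mathcal T$ of the required density such that
\begin{equation}\label{eq:reg}
|\det M_i|\asymp e^{-\kappa_i}\quad\text{for all }i
\end{equation}
when $s_j=(j-1)T$ and $T\in\mathcal T$. If the unstable poles are real, Lemma \ref{lem:det}(a) gives \eqref{eq:reg} whenever all the differences $s_{j+1}-s_j$ are at least $T_0$. We take $T_0\ge1$.

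\medskip
\textbf{Proof of (i): size of the noise.} Define, with $w=x+bu$,
\[
Q(x,u)=e^{2\lambda_1T}\Big(|w|^2+\sum_l\sum_{i<p}|D_{l,i}u|^2\Big)+T|e^{AT}w|^2+e^{2\lambda_pT}|u|^2 .
\]
The deviation $\chi(s)$ of $x(t_k+s)$ from its conditional mean satisfies
\begin{equation}\label{eq:chi}
\chi(s)=\eps\sum_l\int_0^se^{A(s-\sigma)}\big(E_le^{A\sigma}w_k+D_lu_k+E_l\chi(\sigma)\big)\,dW_l(t_k+\sigma).
\end{equation}
For $s\le T$, we have $\int_0^se^{2\lambda_i(s-\sigma)+2\lambda_j\sigma}d\sigma\lesssim e^{2\lambda_1T}$ unless $\lambda_i=\lambda_j=\lambda_1$. In that case the integral is at most $Te^{2\lambda_jT}$. Also, $\int_0^se^{2\lambda_i(s-\sigma)}d\sigma$ is $\lesssim e^{2\lambda_1T}$ for all $i$, and $\lesssim e^{2\lambda_pT}$ for $i\ge p$. The It\^o isometry gives
\[
\sup_{s\le T}\E|\chi(s)|^2\lesssim\eps^2\,\E Q(x(t_k),u_k)+\eps^2e^{2\lambda_1T}\sup_{s\le T}\E|\chi(s)|^2 .
\]
Since $h\ge\lambda_1$, the last term is absorbed when the constant $C$ in (i) is large. Hence
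\begin{equation}\label{eq:up}
\E|\xi_k|^2\lesssim\eps^2\,\E Q(x(t_k),u_k).
\end{equation}

\textbf{Proof of (i): cancellation of one perturbation.} Consider the noise-free system started at $\xi$, with $|\xi|=1$. Denote by $\bar x_j,\bar u_j,\bar w_j$ its variables at the times $s_j=(j-1)T$, $j\ge1$. We set $\bar u_j=0$ for $j>q$, and we define $\bar u_1,\dots,\bar u_q$ by
\begin{equation}\label{eq:plan}
\sum_{j=1}^qe^{-\mu_is_j}b_i\bar u_j=
\begin{cases}-\xi_i/(1-e^{-\mu_iT}),& i\le r,\\ 0,& r<i\le qm,\end{cases}
\end{equation}
where $\xi_i$ denotes here the $i$th component of $\xi$. The first $r$ equations say that the unstable part of $\bar x_{q+1}$ vanishes. The matrix of \eqref{eq:plan} is $M_N$ with $J=q$.

Put $\varphi_j=T\sum_{k=1}^{j-1}\lambda_{km+1}$. For each row $i$, the sequence $\varphi_j-\lambda_is_j$, $1\le j\le q$, has increments $T(\lambda_{jm+1}-\lambda_i)$. It is therefore maximal at $j=\lceil i/m\rceil$, and its maximum $\psi_i$ is nonnegative. Multiply row $i$ of $M_N$ by $e^{-\psi_i}$ and the $j$th block of columns by $e^{\varphi_j}$. The new matrix has bounded entries, and its determinant has modulus $e^{\kappa_N}|\det M_N|\gtrsim1$. Its inverse is bounded, so that
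\[
|\bar u_j|\lesssim e^{\varphi_j},\qquad j\le q .
\]
We claim that
\begin{equation}\label{eq:cost}
\sum_{j\ge1}Q(\bar x_j,\bar u_j)\lesssim e^{2hT}.
\end{equation}
Solving backward for the unstable components and forward for the stable ones gives $|\bar x_j|\lesssim e^{\varphi_q}$, with geometric decay for $j>q$. The same bound holds for $\bar w_j$ and for $e^{AT}\bar w_j=\bar x_{j+1}+b\bar u_j$. Since $\lambda_pT+\varphi_q\le hT$, this bounds the last two terms of $Q$. It also bounds the first term if $p=1$.

Assume now that $p>1$, so that $q\ge2$ and $n<qm$. Since $\lambda_1T+\varphi_{q-1}\le hT$, it is enough to show that $\bar w_j$ and the $D_{l,i}\bar u_j$ with $i<p$ are $O(e^{\varphi_{q-1}})$. There are three kinds of rows.
\begin{itemize}
\item Let $r<i\le qm$. Since $\lambda_i\le0$, equation \eqref{eq:plan} gives $|b_i\bar u_q|\lesssim e^{\varphi_{q-1}}$. This covers the $D_{l,i}\bar u_j$ with $i<p$, and all the stable components of $\bar w_j$.
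\item Let $i\le(q-1)m$. Then $|\bar w_{j,i}|\lesssim e^{\varphi_q-\lambda_iT}\le e^{\varphi_{q-1}}$.
\item Let $(q-1)m<i\le r$. Then $\lambda_iT\le\varphi_{j+1}-\varphi_j$ for $j<q$, so the noise-free version of \eqref{eq:w} gives $|\bar w_{j,i}|\lesssim e^{\varphi_j}$ for $j\le q-1$. For $j=q$, the condition $\bar x_{q+1,i}=0$ gives
\[
\bar w_{q,i}=-\frac{\bar x_{q,i}}{e^{\mu_iT}-1}=-\frac{e^{\mu_iT}\bar w_{q-1,i}-b_i\bar u_{q-1}}{e^{\mu_iT}-1}=O(e^{\varphi_{q-1}}).
\]
\end{itemize}
This proves \eqref{eq:cost}.

\medskip
\textbf{Proof of (i): superposition.} Write $(\bar x_j,\bar u_j)=R_j\xi$, where $R_j$ is linear, and set $\xi_{-1}=x_0$. At each time $t_{k+1}$, $k\ge-1$, start the above input sequence for $\xi=\xi_k$, and add all these inputs. Then
\[
(x(t_k),u_k)=\sum_{j=1}^{k+1}R_j\xi_{k-j}.
\]
The terms of this sum are uncorrelated. By \eqref{eq:up} and \eqref{eq:cost}, for every $k$,
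\[
\sum_{j=0}^k\E|\xi_j|^2\lesssim\eps^2e^{2hT}\Big(|x_0|^2+\sum_{j=0}^{k-1}\E|\xi_j|^2\Big).
\]
For large $C$, this gives $\sum_j\E|\xi_j|^2<\infty$. Since $\sum_j|R_j|^2<\infty$, Lemma \ref{lem:static} proves (i).

\medskip
\textbf{Proof of (ii) and (iii): a direction that the controller cannot reach.} If the second expression in \eqref{eq:h} attains the maximum, let $J=q$ and $\lambda=\lambda_p$. Otherwise, let $J=q-1$ and $\lambda=\lambda_1$. In both cases
\[
h=\lambda+\sum_{j=1}^{J-1}\lambda_{jm+1}.
\]
Let $N=Jm+1$. Let $y_k$ be the vector $w_k$ followed by the numbers $b_iu_k$ with $n<i\le N$, if there are any. There are none when $J=q-1$. We pad vectors with zeros when needed. Every component of $y_k$ satisfies
\begin{equation}\label{eq:y}
y_{k+1,i}=e^{\mu_iT_k}y_{k,i}+\xi_{k,i}+b_i(u_{k+1}-u_k).
\end{equation}

Fix $k$, and form $M$ with $s_j=t_{k+j}-t_{k+1}$. The row vector $f$ with entries $f_i=(-1)^ie^{\kappa_1}\det M_i$ satisfies $fM=0$. By \eqref{eq:kappa}, \eqref{eq:reg} and $s_1=0$,
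\begin{equation}\label{eq:f}
|f_i|\asymp1\quad(i\le m),\qquad |f_i|\lesssim1\quad(i\le n).
\end{equation}
The sequence $\kappa_i+\lambda_is_J$ has increments $(\lambda_i-\lambda_{i+1})(s_{\lceil i/m\rceil}-s_J)$. These are nonpositive for $i\le(J-1)m$ and zero afterwards. Summation by parts shows that its last value is $\kappa_1+\phi_k$, where
\[
\phi_k=\sum_{j=1}^{J-1}\lambda_{jm+1}T_{k+j}.
\]
Consequently $|f_ie^{-\mu_is_J}|\lesssim e^{-\phi_k}$ for all $i$.

Now iterate \eqref{eq:y} from $k$ to $k+J$ and apply $\mathcal P_k$. This removes $y_k$ and all noise terms except $\xi_k$. The inputs are eliminated by $fM=0$, and we obtain
\begin{equation}\label{eq:id}
f\xi_k=\sum_if_ie^{-\mu_is_J}\,\mathcal P_ky_{k+J,i},\qquad\text{hence}\qquad \E|y_{k+J}|^2\gtrsim e^{2\phi_k}\,\E|f\xi_k|^2 .
\end{equation}

\textbf{Proof of (ii) and (iii): the noise excites this direction.} By \eqref{eq:chi}, the It\^o isometry and Jensen's inequality,
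\[
\E|f\xi_k|^2\ge\eps^2\sum_l\E\int_0^1\big|fe^{A(T_k-s)}(E_le^{As}w_k+D_lu_k)\big|^2ds .
\]
The function under the modulus is a linear combination of a constant and of the exponentials $e^{(\mu_j-\mu_i)s}$, with $1\le i\le n$, $0\le j\le n$ and $i\ne j$. By Assumption \ref{as:gen}(a), these functions are linearly independent on $[0,1]$. The integral therefore dominates, up to a constant, the squared modulus of each coefficient. Among the coefficients are
\[
f_1e^{\mu_1T_k}(E_1)_{1j}w_{k,j}\ \ (j\ne1),\qquad \sum_{i\le n}f_ie^{\mu_iT_k}(E_1)_{ii}w_{k,i},\qquad f_ie^{\mu_iT_k}D_{l,i}u_k\ \ (i\le p).
\]
By \eqref{eq:f} and Assumption \ref{as:gen}(b), the first two groups control $e^{\lambda_1T_k}|w_k|$. The third controls $e^{\lambda_pT_k}|b_iu_k|$ for $n<i\le N$. Together with \eqref{eq:id}, this yields
\begin{equation}\label{eq:growth}
\E|y_{k+J}|^2\ge c\,\eps^2e^{2(\lambda T_k+\phi_k)}\,\E|y_k|^2
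\end{equation}
for every controller and every $k$.

\medskip
\textbf{Proof of (ii) and (iii): conclusion.} We first choose $x_0$ so that $\E y_j\ne0$ for all $j<J$, whatever the inputs. For $j\le q-2$, the equality $\E w_j=0$ places $x_0$ in a fixed subspace of dimension at most $(j+1)m<n$. For $J=q$, the equality $\E y_{q-1}=0$ forces $fx_0=0$, where $f$ is built as above from the times $t_0,\dots,t_{q-1}$. It suffices to take $x_0$ outside these finitely many proper subspaces.

Multiplying the first $k$ inequalities \eqref{eq:growth} gives
\[
\prod_{j=k}^{k+J-1}\E|y_j|^2\ \ge\ (c\,\eps^2)^k\,e^{2h(t_k-t_J)}\prod_{j=0}^{J-1}\E|y_j|^2 .
\]
If $ce^{2C}>1$, the right-hand side is unbounded under the hypothesis of (ii) or of (iii).
\end{proof}

\subsection{Example}

Consider a generic system of the class of \cite[Section 5]{Briat}, so that $d=2$. Let its poles be $13,7,5,4$, with or without an additional stable pole at $-10$. Assumption \ref{as:gen}(a) holds in both cases, and $H=29$. Formula \eqref{eq:h} gives the following values of $h$.
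\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
number of inputs $m$ & 1 & 2 & 3 & 4\\
\hline\hline
without the stable pole & 29 & 18 & 13 & 13\\
with the stable pole & 29 & 18 & 17 & 13\\
\hline
\end{tabular}
\end{center}
With three inputs, adding a stable pole multiplies the admissible period by $13/17$ in the small-noise limit. So no formula involving only the unstable poles and the number of inputs can give this period.

\section{Mean-square stabilization with independent actuator noises}\label{sec:act}

We now let each actuator have its own noise level. With $B^a$ the $a$th column of $B$, the system is
\begin{equation}\label{eq:act}
dx=Ax\,dt+\sum_{a=1}^mB^au^a\,(dt+\eps_a\,dW_a),\qquad 0<\eps_a\le1 .
\end{equation}
We call $L_a=\log(1/\eps_a)$ the \emph{budget} of actuator $a$. The stable components do not act on the unstable ones, and they decay exponentially in mean square whenever $u$ does. We therefore keep only the first $r$ components. Thus $b=(b_{ia})$ has size $r\times m$ in this section.

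A \emph{slot} is a pair $(a,s)$, which stands for an update of actuator $a$ after a delay $s\ge0$. Assigning pole $i$ to this slot costs $\lambda_is-L_a$. For a family $\mathcal S$ of slots, let $\Omega(\mathcal S)$ be the least total cost of assigning the poles $1,\dots,r$ to distinct slots. Let $\Omega'(\mathcal S)$ be the same quantity for the poles $2,\dots,r$. It is also the least cost over all choices of $r-1$ poles. Only the first $r$ slots of each actuator matter in these minima. Define
\[
\pi(\mathcal S)=\Omega(\mathcal S)-\Omega'(\mathcal S),\qquad \gamma(a,s)=(b_{ia}e^{-\mu_is})_{i\le r},\qquad \mathcal G(\mathcal S)=\sum_{(a,s)\in\mathcal S}\eps_a^{-2}\gamma(a,s)\gamma(a,s)^* .
\]

Let $\mathcal S$ contain $r$ slots per actuator. We call it \emph{regular} if all minors of order $r$ and $r-1$ of the matrix with columns $\gamma(a,s)$ satisfy the lower bound $|\Delta|\gtrsim e^{-\kappa}$ of Lemma \ref{lem:det}. Regularity does not depend on the $\eps_a$. For a regular family, the Cauchy--Binet formula gives $\det\mathcal G\asymp e^{-2\Omega}$. It also shows that the principal minors of $\mathcal G$ of order $r-1$ have a sum $\asymp e^{-2\Omega'}$. Hence
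\begin{equation}\label{eq:tr}
\tr\mathcal G(\mathcal S)^{-1}\asymp e^{2\pi(\mathcal S)} .
\end{equation}

\begin{lemma}\label{lem:ach}
Let each actuator be updated periodically, with a common period $T\ge1$ and an arbitrary phase. Let $\tau_0<\tau_1<\cdots$ be the update instants, at which the state is measured. Let $\mathcal S_k$ consist of the first $r$ updates of each actuator after $\tau_k$, with delays counted from $\tau_k$. There is $c_0>0$ such that, if $\tr\mathcal G(\mathcal S_k)^{-1}\le c_0$ for all $k$, then a linear controller with finite memory stabilizes \eqref{eq:act}.
\end{lemma}

\begin{proof}
We may assume that $\tau_0=0$. Let $y_k=(\eps_au^a(\tau_k))_a$ and
\[
\zeta_k=\sum_a\eps_au^a(\tau_k)\int_{\tau_k}^{\tau_{k+1}}e^{-A(s-\tau_k)}B^a\,dW_a .
\]
This vector is known at $\tau_{k+1}$, and $\E|\zeta_k|^2\lesssim\E|y_k|^2$. Adding $v$ to actuator $a$ during the holding interval that starts at $\tau_k+s$ has the same effect on later states as adding $(I-e^{-AT})\gamma(a,s)v$ to $\zeta_k$.

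We cancel $\zeta_k$ by the corrections $v_{a,s}$, $(a,s)\in\mathcal S_k$, that minimize $\sum\eps_a^2|v_{a,s}|^2$. They are real by uniqueness, and this sum is $\lesssim c_0|\zeta_k|^2$. The initial state is cancelled together with $\zeta_0$. The input is the sum of all corrections. For $k>(r+1)m$, we obtain
\[
\E|y_k|^2\lesssim c_0\sum_{j=1}^{(r+1)m}\E|y_{k-j}|^2 .
\]
For small $c_0$, the input decays exponentially in mean square. So does the state, since each $\zeta_k$ is cancelled within $r+1$ periods.
\end{proof}

\subsection{Synchronous sampling}

Consider the following greedy rule. Start from the budgets $L_1,\dots,L_m$. For $i=r,r-1,\dots,1$, subtract $\lambda_iT$ from a budget that is currently the largest. Let $\varrho(T,L)$ be what remains of the budget charged last.

\begin{theorem}\label{th:greedy}
Let Assumption \ref{as:A} hold, let every square submatrix of $b$ be nonsingular, and let $\delta\in(0,1)$. There are a constant $C$ and a set $\mathcal T$ of lower density at least $1-\delta$ with the following property. If all actuators are updated together with period $T\in\mathcal T$, then for all intensities $\eps_a\in(0,1]$:
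\begin{enumerate}[(i)]
\item If $\varrho(T,L)\ge C$, then a static gain stabilizes \eqref{eq:act}.
\item If $\varrho(T,L)\le-C$, then no controller keeps \eqref{eq:act} bounded.
\end{enumerate}
If the unstable poles are real, then $\mathcal T$ can be taken to be a half-line.
\end{theorem}

\begin{proof}
Let $\mathcal S=\{(a,jT):a\le m,\ 1\le j\le r\}$. By Lemma \ref{lem:det} and (F1), we can choose $\mathcal T\subset[T_0,\infty)$ as in the statement so that $\mathcal S$ is regular for $T\in\mathcal T$. We take $T_0\ge\max(1,1/\lambda_r)$.

\medskip
\textbf{Proof that $\pi(\mathcal S)=-\varrho(T,L)$.} Regard pole $i$ as a job of length $\lambda_iT$, and actuator $a$ as a machine that is available from time $-L_a$. An optimal assignment uses the first few slots of each machine. If each machine runs its jobs in decreasing order of $j$, the cost of the assignment is the sum of the completion times \cite{Horn}.

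By rearrangement, the shortest job may be placed in a used slot with the largest $j$. It then runs first on a machine with the largest number of jobs. Exchanging the whole job list of this machine with that of an earliest available machine does not increase the cost. By induction, it is optimal to send the jobs, shortest first, to an earliest available machine \cite{Conway}. This is the greedy rule, the budgets being the negatives of the times at which the machines become free.

The optimal schedule without job $1$ is the same one, stopped one step earlier. Hence $\pi(\mathcal S)$ is the completion time of job $1$, which is $-\varrho(T,L)$.

\medskip
\textbf{Proof of (i).} This follows from \eqref{eq:tr} and Lemmas \ref{lem:ach} and \ref{lem:static}.

\medskip
\textbf{Proof of (ii).} Let
\[
\widetilde{\mathcal G}=\sum_{j\ge1}\sum_a2^j\eps_a^{-2}\gamma(a,jT)\gamma(a,jT)^*\ \succeq\ \mathcal G(\mathcal S).
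\]
Moving an assigned pole one period earlier lowers the cost by at least $\lambda_rT\ge1$. In the Cauchy--Binet expansion of $\det\widetilde{\mathcal G}$, compare each set of slots with the set made of the same number of first slots of each actuator. Since $2e^{-2}<1$, the resulting series converges, and $\det\widetilde{\mathcal G}\lesssim e^{-2\Omega(\mathcal S)}$. The principal minors of $\widetilde{\mathcal G}$ dominate those of $\mathcal G(\mathcal S)$. Therefore $\tr\widetilde{\mathcal G}^{-1}\gtrsim e^{-2\varrho}$.

Assume that a controller keeps the system bounded, and let $y_k=\diag(\eps_a)u_k$. Iterate \eqref{eq:w}, apply $\mathcal P_k$, and let the horizon tend to infinity. Since $w_j$ is bounded in $L^2$, we get
\[
e^{-AT}\xi_k=-\sum_{j\ge1}e^{-AjT}b\,\mathcal P_k(u_{k+j}-u_{k+j-1}).
\]
With $\zeta=e^{-AT}\xi_k$, the least-norm formula gives
\[
\zeta^*\widetilde{\mathcal G}^{-1}\zeta\lesssim\sum_{j\ge1}2^{-j}|\mathcal P_ky_{k+j}|^2 .
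\]
Each pair $(A,B^a)$ is controllable, so $\E[\zeta\zeta^*]\succeq c\,\E|y_k|^2I$. Consequently
\[
e^{-2\varrho}\,\E|y_k|^2\lesssim\sum_{j\ge1}2^{-j}\,\E|\mathcal P_ky_{k+j}|^2 .
\]
Multiply by $2^{-k}$ and sum over $k$. By the orthogonality of the $\mathcal P_k$, the finite number $Y=\sum_k2^{-k}\E|y_k|^2$ satisfies $e^{-2\varrho}Y\lesssim Y$. For large $C$, this forces $u\equiv0$, which is impossible for an unstable initial state.
\end{proof}

\subsection{Staggered sampling}

We finally allow each actuator its own deterministic sequence of update instants. Its input is zero before its first update. The state is measured whenever some actuator is updated.

\begin{theorem}\label{th:stag}
Let Assumption \ref{as:A} hold, and let all entries of $b$ be nonzero. There is a constant $C$ such that the following statements hold for all $T\ge1$ and all intensities $\eps_a\in(0,1]$:
\begin{enumerate}[(i)]
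\item If $HT\le\sum_aL_a-C$, then \eqref{eq:act} is stabilized by a linear controller that updates the actuators in cyclic order, with a common period at least $T$ and suitable phases.
\item If $HT\ge\sum_aL_a+C$, then no controller keeps \eqref{eq:act} bounded under any update sequences for which each actuator has minimum dwell-time $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (i).} Actuator indices are taken modulo $m$. Let $g_a\ge0$ be the delay from the update of actuator $a$ to that of $a+1$, with $\sum_ag_a=T$. Let $\Omega_a,\Omega_a',\pi_a$ refer to the family of all updates that follow an update of $a$ in the cyclic order. These are Lipschitz functions of $g$, uniformly in the budgets.

The family of $a$ is obtained from that of $a+1$ by adding the slot $(a+1,0)$ and then delaying all slots by $g_a$. The added slot is either used or not, so
\[
\Omega_a=Hg_a+\min\{\Omega_{a+1},\ \Omega'_{a+1}-L_{a+1}\}=Hg_a+\Omega_{a+1}-(\pi_{a+1}+L_{a+1})^+ .
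\]
Summing over $a$ gives the conservation law
\begin{equation}\label{eq:cons}
\sum_a(\pi_a+L_a)^+=HT .
\end{equation}

Adding a slot cannot increase $\pi$; see also \cite{Shapley}. Indeed, superpose an optimal assignment of all poles to the old slots and an optimal assignment of the poles $2,\dots,r$ to the enlarged family. The alternating path that starts at pole $1$ visits only old slots. Exchange the two assignments along this path. The total cost is unchanged, and we obtain an assignment of the poles $2,\dots,r$ to the old slots and one of all poles to the enlarged family. This proves the claim. In particular, $g_a=0$ implies $\pi_a\le\pi_{a+1}$.

Let $Z_a$ be the closed subset of the simplex on which $\pi_a=\max_{a'}\pi_{a'}$. Starting from a maximizing index and passing over the zero delays, we see that each $g$ belongs to some $Z_a$ with $g_a>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed sets with this property have a common point. At this point all the $\pi_a$ are equal, and \eqref{eq:cons} gives
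\[
m\pi_a\le HT-\sum_{a'}L_{a'}\le-C .
\]
By Lemma \ref{lem:det}(b) and (F2), we can increase each $g_a$ by an amount in $[T_0,T_0+\ell]$ so that the $m$ families of Lemma \ref{lem:ach} become regular. This changes the $\pi_a$ by a bounded amount. For large $C$, \eqref{eq:tr} and Lemma \ref{lem:ach} prove (i).

\medskip
\textbf{Proof of (ii).} We use real coordinates for the unstable part. Assume that a controller keeps the system bounded. Let $\tau^a(t)\le\infty$ be the first update of actuator $a$ after $t$, and define
\[
\tilde x(t)=x(t)+\sum_au^a(t)\int_t^{\tau^a(t)}e^{-A(s-t)}B^a(ds+\eps_a\,dW_a),\qquad X(t)=\E[\tilde x(t)\tilde x(t)^T].
\]
The matrix $X(t)$ is bounded. Between updates, $d\tilde x=A\tilde x\,dt$, so $\det X$ grows at the exponential rate $2H$.

We treat simultaneous updates one at a time. When actuator $a$ takes the new value $v$, the vector $\tilde x$ jumps by $v(\beta+\eps_a\eta)$. Here $\beta$ is deterministic and bounded. The vector $\eta$ is centered, is independent of $v$ and of the value of $\tilde x$ before the jump, and has covariance $\succeq cI$. Hence, with $\theta=c'\eps_a^2$ for a small constant $c'$,
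\[
X^+\succeq\E[(\tilde x+\beta v)(\tilde x+\beta v)^T]+\theta\,\E[v^2]\beta\beta^T .
\]
If $\beta\ne0$, choose coordinates in which $\beta$ is the first basis vector. Let $\Pi$ be the projection in $L^2$ onto the orthogonal complement of $\tilde x_2,\dots,\tilde x_r$. Then
\[
\|\Pi(\tilde x_1+v)\|_{L^2}^2+\theta\|v\|_{L^2}^2\ge\frac{\theta}{1+\theta}\|\Pi\tilde x_1\|_{L^2}^2 .
\]
A Schur complement gives $\det X^+\ge c\,\eps_a^2\det X$ with some $c<1$. This is also true if $\beta=0$.

For an unstable initial state, some update has $\E[v^2]>0$, and $X$ is positive definite after it. Each actuator is updated at most $1+t/T$ times before $t$. Thus $\det X(t)$ grows at least at the exponential rate
\[
2H-\frac{2\sum_aL_a+m\log(1/c)}{T}.
\]
For large $C$ this rate is positive, which contradicts boundedness.
\end{proof}

\subsection{Example}

Take again the poles $13,7,5,4$, with two generic actuators of equal budget $L$. The greedy rule charges $4+7$ to one actuator and $5+13$ to the other. Synchronous periodic sampling therefore reaches $T=L/18+O(1)$. The more even split $\{13\},\{7,5,4\}$ would suggest $L/16$, but Theorem \ref{th:greedy} shows that no controller achieves this for large $L$. With staggered updates, Theorem \ref{th:stag} gives $T=L/14.5+O(1)$, at the price of two state measurements per period.

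\section{Conclusion}

We have found, up to an additive constant, the largest dwell-time that allows mean-square stabilization of a generic multi-input sampled-data system with small multiplicative noise. Under synchronous sampling it is given by \eqref{eq:h}, or by a greedy rule when the noises act independently on the actuators. In the latter case, staggered updates reach the entropy bound.

Some questions remain open. The constants are not explicit, so the results complement the numerical conditions of \cite{Briat} and do not replace them at large noise levels. For complex unstable poles, the synchronous laws leave out an exceptional set of periods. Such a set is unavoidable already for one input, because of pathological sampling \cite{KHN}, and we have not determined what happens on it. Nongeneric systems, such as those with integrators or with a common control noise and no state noise, are not covered. Neither are state-dependent sampling instants.

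\end{document}
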